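# Across-Task Exploration in Multi-Fidelity Bayesian Optimization on Finite Search Spaces: A Regret Exponent That Decays With the Squared Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—An optimizer facing $N$ related multi-fidelity tasks, each with budget $\Lambda$, can spend queries on learning the kernel that the tasks share. Zhang, Park and Simeone proposed to reward such queries with an information bonus of weight $\beta$, and left open how regret and weight depend on $N$ and $\Lambda$. This paper addresses the question for finite search spaces, and for the version of their rule that plans exactly within each task. Performance is the total simple regret in excess of that of the Bayes-optimal optimizer that knows the kernel. We consider smooth, identifiable and nondegenerate families of normalized kernels in which each query is most correlated with its own candidate, with a parameter prior of bounded density. For any fixed budget of at least three top-fidelity queries, the weight $\beta=N^\alpha$ gives excess regret $\tilde O(N^\alpha)$, where $\alpha<1/2$ and $\alpha=O(1/\Lambda^2)$. The order $1/\Lambda^2$ cannot be improved in general. In a model with two simulators, we determine the optimal exponent over all strategies exactly. It equals $(6+o(1))/\Lambda^2$ and is attained by the bonus. In the same model, every strategy that decides before a task whether to use the top fidelity incurs $\Omega(\sqrt N)$. The gain comes from exploring in the rare tasks whose outcome is settled early.

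**Index Terms**—Bayesian optimization, multi-fidelity simulation, knowledge transfer, regret bounds

## I. Introduction

### A. Context and Scope

A designer who tunes many related systems, such as a wireless network on successive days, must divide a small budget per system among simulators of different cost and accuracy. Each query helps to choose a solution for the task at hand. It also reveals something about the model shared by all tasks, for instance how the simulators relate to the true objective. These two uses can conflict, because the query that teaches most about the model may be a poor purchase for the current task.

Zhang, Park and Simeone [1] handle this conflict by adding to the acquisition function $\beta$ times the information that a query carries about the shared parameters. Their experiments suggest that the best weight grows slowly with the number of tasks $N$, and that performance is insensitive to it. Their analysis covers a simplified scheme that reserves a fixed part of every task for exploration. They leave open a regret theory that explains the role of $N$ and of the budget $\Lambda$.

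The following heuristic describes the theory developed here. If a fraction $q$ of the tasks is used for exploration, the squared estimation error is about $1/(Nq)$, which costs about $1/q$ over all tasks. If each exploratory task costs a constant, the total $Nq+1/q$ is at least of order $\sqrt N$. However, in some tasks one candidate takes a large early lead. We show that, in a fraction $q$ of the tasks, the last queries of the optimal policy are worth at most $q^c$, where $c$ grows as $\Lambda^2$. Exploring only with those queries costs
$$Nq^{1+c}+1/q,$$
whose minimum is of order $N^{1/(2+c)}$. The main obstacle to a proof is that the optimal policy has no closed form, and might keep its most valuable queries for the end.

### B. Related Work

*Learning a prior across tasks.* Reference [2] estimates a Gaussian process (GP) prior from offline data. Online learning of a prior is studied in [3]–[5] for cumulative regret and in [6] for simple regret. The explicit regret bounds in these online works charge at least order $\sqrt N$ for learning the prior. They do not consider fidelities, and the schemes of [5], and the frequentist scheme of [6], explore on a schedule fixed in advance. Reference [7] shows the harm of leaving the top fidelity out of the optimization loop. In our example, leaving it out is optimal for every single task when the kernel is known.

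*Information bonuses.* Trading reward against information goes back to information-directed sampling [8]. The additive form used here is analyzed for episodic problems in [9], [10], with bounds of order $\sqrt N$. We borrow from this literature the step that bounds the total bonus by the total information.

*Exploring when it is cheap.* Opportunistic bandits [11] explore when an external load, observed before acting, is low. Here there is no such signal, and the cheap occasions are produced by the optimizer's own observations. In finite partial monitoring, the nontrivial minimax exponents are $1/2$ and $2/3$ [12]. Games with intermediate exponents are constructed in [13]. Here intermediate exponents arise from Gaussian tails and are set by the budget.

*Bayes-optimal selection.* The optimal policy is explicit for two alternatives [14]. Komiyama [15] analyzes it for three independent arms through tail bounds on the value of a sample. We use comparisons of this kind, and extend them to correlated candidates and unequal costs.

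### C. Main Contributions

All results concern finite search spaces and $N\to\infty$ at a fixed budget.

- Under Assumptions 1–3 below, and for budgets of at least three top-fidelity queries, we bound the excess regret of the bonus rule for every weight $\beta\ge\log^3N$ (Theorem 1). For priors with bounded density, a suitable weight gives an exponent that is below $1/2$ and is $O(1/\Lambda^2)$. For arbitrary priors, the exponent is below $2/3$ and is at most $1/2+O(1/\Lambda^2)$.
- For a model with two simulators and a uniform prior, we find the exact optimal exponent over all strategies, and show that the bonus rule attains it (Theorem 2). This shows that the order $1/\Lambda^2$ is tight in the worst case over models.
- In that model, scheduled exploration is polynomially worse, and running only policies that are optimal for some parameter value gives linear regret (Theorem 3).

The rule that we analyze keeps the bonus of [1], but replaces the one-step entropy criterion by dynamic programming. We make no claim about the one-step rule, its particle implementation, or computational efficiency.

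### D. Organization

Sec. II defines the problem, and Sec. III treats a single task with known kernel. Sec. IV describes the bonus rule, which is analyzed in Sec. V. Sec. VI solves the example, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. Problem Definition and Preliminaries

### A. Sequential Multi-Task Optimization

Let $\mathcal X$ be a finite set of at least two candidates. There are $M$ fidelities, with costs $0<\lambda^{(1)}\le\dots\le\lambda^{(M)}$. A *query* is a pair $z=(x,m)$ in $\mathcal Z=\mathcal X\times\{1,\dots,M\}$, and $J=|\mathcal Z|$.

A parameter $\theta$ is drawn once from a known prior on a compact box $\Theta\subset\mathbb R^p$. Given $\theta$, each task has its own independent function $f\sim\mathcal{GP}(0,K_\theta)$ on $\mathcal Z$. The objective is $f(\cdot,M)$. Query $z$ returns $f(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

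A *policy* $\pi$ makes adaptive, possibly randomized, queries of total cost at most $\Lambda$, and then recommends some $\hat x\in\mathcal X$. It makes at most $T=\lfloor\Lambda/\lambda^{(1)}\rfloor$ queries. The *record* of a task consists of the random seed, the queries and the vector $y$ of observations. Define
$$V_\theta(\pi)=\mathbb E_\theta f(\hat x,M),\qquad V^*(\theta)=\max_\pi V_\theta(\pi),\qquad \Delta_\theta(\pi)=V^*(\theta)-V_\theta(\pi).$$

A *strategy* chooses the policy $\pi_n$ for task $n$ from the earlier records. Its *excess regret* is
$$\mathcal R_N=\sum_{n=1}^N\mathbb E\,\Delta_\theta(\pi_n).\tag{1}$$
This is its total expected simple regret minus that of the best optimizer that knows $\theta$. We score the recommendation, whereas [1] scores the best queried point, which the optimizer cannot identify from noisy data.

### B. Multi-Fidelity Gaussian Process

A *design* $\mathbf a=(a_z)_{z\in\mathcal Z}$ counts how often each query is made. With $D=\mathrm{diag}(a_z/\sigma^2)$, the posterior covariance of $f$ is
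$$\Sigma_\theta(\mathbf a)=(I+K_\theta D)^{-1}K_\theta.\tag{2}$$
It does not depend on the observed values.

Throughout, $\zeta$ is a standard normal variable. The letter $C$ denotes positive constants that may change from line to line. They may depend on the model, on $\Lambda$, on the exponent parameter $c$ and on a bound for the prior density. They do not depend on $N$, $\beta$, $\theta$, the policy, or the quantities $q$ and $\nu$ introduced below.

## III. Single-Task Optimization With Known Parameters

For known $\theta$, backward induction gives a deterministic policy that is optimal after every history. Since an observation can be ignored, we may assume that this policy never stops while a query is affordable.

Consider a history with design $\mathbf a$ and remaining budget $b$, at which $x^*$ has the strictly largest posterior mean objective. For $x\ne x^*$, define the *contrast* $d_x=f(x,M)-f(x^*,M)$. Write $-\Gamma_x<0$ for its posterior mean and $v_x(\mathbf a)$ for its posterior variance. The variance that can still be removed is
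$$R_x=v_x(\mathbf a)-\min_{\mathbf a'}v_x(\mathbf a+\mathbf a'),$$
where $\mathbf a'$ ranges over designs of cost at most $b$. Define $R_x^z$ in the same way under the constraint $a'_z\ge1$.

The *gain* of a continuation is the conditional mean of $f(\hat x,M)-f(x^*,M)$. Let $\psi(\Gamma,R)=\mathbb E(\sqrt R\zeta-\Gamma)^+$, so that
$$\Pr(\sqrt R\zeta\ge\Gamma+1)\le\psi(\Gamma,R)\le\sqrt R\,e^{-\Gamma^2/(2R)}.\tag{3}$$

**Lemma 1 (Value of the remaining queries).** *The optimal gain lies between $\max_x\psi(\Gamma_x,R_x)$ and $\sum_x\psi(\Gamma_x,R_x)$. Any continuation that starts with query $z$ has gain at most $\sum_x\psi(\Gamma_x,R_x^z)$.*

*Proof.* For the lower bound, run a design attaining $R_x$ and recommend the better of $x$ and $x^*$.

For the upper bounds, the gain is at most the sum over $x$ of the expected positive parts of the final posterior means of $d_x$. Each such mean moves by conditionally Gaussian increments whose predictable variances sum to at most $R=R_x$, or $R=R^z_x$. Append one more Gaussian increment that brings the sum to exactly $R$. The total increment is then $\mathcal N(0,R)$. Indeed, if $S_t$ and $A_t$ are the partial sums of the increments and of their variances, then $\exp(i\omega S_t+\omega^2A_t/2)$ is a bounded martingale. Jensen's inequality completes the proof. ∎

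We refer to this construction as *padding*.

## IV. Sequential Optimization With an Information Bonus

Let $\nu_n$ be the posterior of $\theta$ at the start of task $n$. For a history $h$ within that task, and with $\theta\sim\nu_n$, define backward in time
$$\begin{aligned}\mathrm{acq}(z|h)&=\beta\,I(\theta;y|z,h)+\mathbb E[U(h,z,y)\,|\,z,h],\\ U(h)&=\max\Big\{\max_x\mathbb E[f(x,M)|h],\ \max_{z\text{ affordable}}\mathrm{acq}(z|h)\Big\}.\end{aligned}\tag{4}$$
The optimizer takes the query or recommendation that attains $U(h)$. We call this scheme *multi-fidelity transfer by dynamic programming* (MFT-DP). The first term of the acquisition function is the transfer term of [1]. Costs enter through the budget constraint.

For a distribution $\nu$ on $\Theta$, let $I_\nu(\pi)$ be the mutual information between $\theta\sim\nu$ and the record. Also let
$$\Delta_\nu(\pi)=\mathbb E_\nu\Delta_\theta(\pi),\qquad\Delta^\circ_\nu=\min_\pi\Delta_\nu(\pi),\qquad\mathrm{Var}(\nu)=\mathbb E_\nu|\theta-\mathbb E_\nu\theta|^2.$$
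By the chain rule for mutual information, MFT-DP satisfies
$$\pi_n\in\arg\min_\pi\ \{\Delta_{\nu_n}(\pi)-\beta I_{\nu_n}(\pi)\}.\tag{5}$$

## V. Theoretical Analysis

### A. Technical Assumptions

**Assumption 1 (Smoothness and identifiability).** The map $\theta\mapsto K_\theta$ is twice continuously differentiable, and $\|K_\theta-K_{\theta'}\|\ge|\theta-\theta'|/C$.

**Assumption 2 (Normalization and locality).** We have $K_\theta(z,z)=1$. There is $g>0$ such that, for all $\theta$, all $z=(x,m)$ and all $x'\ne x$,
$$K_\theta((x,M),z)-K_\theta((x',M),z)\ge g.$$

**Assumption 3 (Nondegeneracy).** Consider the variables $f(z)$ together with the differences $f(x,M)-f(x',M)$. There is $s>0$ such that, for all $\theta$, the covariance matrix of any subfamily is either singular or has all eigenvalues at least $s^2$.

Assumption 2 holds for continuous families of normalized product kernels $k_\theta(x,x')\kappa_\theta(m,m')$, as used in [1], if $\kappa_\theta(m,M)>0$ and $k_\theta(x,x')<1$ for $x\ne x'$. Assumption 3 holds whenever the continuous family $K_\theta$ is positive definite. It also permits exact linear relations between fidelities.

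### B. Regret Analysis

**Theorem 1 (Excess regret of MFT-DP).** *Under Assumptions 1–3, there is $c_0>0$, independent of $\Lambda$, with the following property. Let $\Lambda\ge3\lambda^{(M)}$ and*
$$c=\max\Big\{\frac{g^2}{5(1+\sigma^2)},\ c_0\Lambda^2\Big\}.\tag{6}$$
*For all $N\ge2$ and $\beta\ge\log^3N$, if the prior has a bounded density, then*
$$\mathcal R_N\le C\Big(\beta\log N+(N/\beta)^{\frac1{1+c}}\log^3N\Big).\tag{7}$$
*For an arbitrary prior,*
$$\mathcal R_N\le C\Big(\beta\log N+\sqrt{N\log N}\,(N/\beta)^{\frac1{2+2c}}\Big).\tag{8}$$

By (7), the weight $\beta=N^{1/(2+c)}$ gives $\mathcal R_N=\tilde O(N^{1/(2+c)})$. The choice $\beta=\log^3N$ needs no knowledge of $c$ and gives the exponent $1/(1+c)$, which is also $O(1/\Lambda^2)$. Both facts are consistent with the experiments in [1]. By (8), the weight $\beta=N^{(2+c)/(3+2c)}$ gives the exponent $1/2+1/(6+4c)$ for every prior.

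The constant $c_0$ in our proof is exponentially small in $J$. The first term in (6) depends on neither $J$ nor $s$.

The proof rests on two propositions. By Assumption 2, the first observation $y_1$ of a task is $\mathcal N(0,1+\sigma^2)$ for every $\theta$. For small $q>0$, choose $u>0$ so that the event
$$B=\{u\le y_1\le u+1\}$$
has probability $q$. Let $\tau$ be the first time at which the remaining budget is below $3\lambda^{(M)}$. At that time it is still at least $2\lambda^{(M)}$. Given $\theta$, let $G\subset B$ be the event that, in addition, each of $y_2,\dots,y_\tau$ lies within one predictive standard deviation of its predictive mean under $\theta$. Then $P_\theta(G)\ge(2/3)^Tq$.

**Proposition 1 (Settled tasks).** *Under the conditions of Theorem 1, there is $q_0>0$ such that the following holds for all $\theta$ and $q\le q_0$. Make any first query $(x^*,m)$, and continue with the optimal policy for $\theta$. On $G$, candidate $x^*$ leads at time $\tau$, and the optimal gain at that time is at most $q^c$.*

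**Proposition 2 (From cheap information to regret).** *Let Assumption 1 hold, let $K_\theta(z,z)=1$, and let $q\in(0,1]$. Suppose that for every distribution $\nu$ on $\Theta$ there is a policy $\pi$ with*
$$\Delta_\nu(\pi)-\beta I_\nu(\pi)\le\Delta^\circ_\nu+\frac{C\beta}N-\frac{\beta q}C\,\mathrm{Var}(\nu).\tag{9}$$
*Then MFT-DP has $\mathcal R_N\le C(\beta\log N+q^{-1}\log^3N)$ for priors with bounded density, and $\mathcal R_N\le C(\beta\log N+\sqrt{q^{-1}N\log N})$ for all priors.*

The propositions are proved in Appendices B and C, and are combined in Appendix D.

## VI. Exact Rates for a Model With Two Simulators

Consider a choice between two candidates, where the objective is an unknown mixture of two cheap simulators. Let $\mathcal X=\{-1,1\}$, $M=3$, $\sigma=1$ and $\Theta=[\pi/6,\pi/3]$. With $\xi\sim\mathcal N(0,I_2)$ and $e_\theta=(\cos\theta,\sin\theta)$, set
$$f(x,1)=x\xi_1,\qquad f(x,2)=x\xi_2,\qquad f(x,3)=x\langle e_\theta,\xi\rangle.\tag{10}$$
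The costs are $1,1,3$, and $\Lambda\ge6$ is an integer. This is a product kernel that satisfies Assumptions 1–3. The simulator outputs reveal nothing about $\theta$, while a top-fidelity query is never optimal when $\theta$ is known.

Define
$$Q_\theta(b)=\max_{a_1+a_2\le b}\Big\{\frac{a_1\cos^2\theta}{a_1+1}+\frac{a_2\sin^2\theta}{a_2+1}\Big\},\qquad c(\theta)=\frac{Q_\theta(\Lambda-3)}{Q_\theta(\Lambda)-Q_\theta(\Lambda-3)},\tag{11}$$
where $a_1,a_2$ are nonnegative integers, and let $c_*=\min_\theta c(\theta)$. The next two theorems hold for all sufficiently large $N$, and are proved in Appendix E.

**Theorem 2 (Optimal exponent).** *Consider model (10).*

*(a) Under the uniform prior, and for every $c\in(0,c_*)$, MFT-DP with $\beta=N^{1/(2+c)}$ has $\mathcal R_N\le CN^{1/(2+c)}\log^3N$.*

*(b) Under the uniform prior, and for every $c>c_*$, every strategy has $\mathcal R_N\ge N^{1/(2+c)}/(C\log N)$.*

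*Hence the optimal excess regret under this prior is $N^{\alpha+o(1)}$, with $\alpha=1/(2+c_*)$. We have $\alpha=2/11$ for $\Lambda=6$, and $\alpha=(6+o(1))/\Lambda^2$ as $\Lambda\to\infty$.*

*(c) For every $c\in(0,c_*)$ and every prior, MFT-DP with $\beta=N^{(2+c)/(3+2c)}$ has $\mathcal R_N\le C\beta\log N$. If $\Lambda$ is odd and $c>c(\pi/4)$, there is a two-point prior, depending on $N$, under which every strategy has $\mathcal R_N\ge N^{(2+c)/(3+2c)}/(C\sqrt{\log N})$. At $c=c_*$ and at $c=c(\pi/4)$, these exponents are $1/2+(3/2+o(1))/\Lambda^2$.*

Call a strategy *scheduled* if it decides before each task whether that task will contain a top-fidelity query. The decision may use all earlier records and independent randomness. Explore-then-commit is an example, as is any two-phase protocol whose fidelities are fixed when the task begins.

**Theorem 3 (The cost of scheduling).** *In model (10), every scheduled strategy has $\mathcal R_N\ge\sqrt N/C$ under the uniform prior. For odd $\Lambda$, it has $\mathcal R_N\ge N^{2/3}/C$ under a two-point prior depending on $N$. A strategy that in each task runs a policy optimal for some parameter value has $\mathcal R_N\ge N/C$ under the uniform prior.*

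The last class includes plug-in estimation, optimism and posterior sampling of $\theta$, when combined with optimal within-task policies. Theorems 2 and 3 show that deciding on exploration within a task, as advocated in [1], can improve the polynomial rate.

## VII. Conclusion

On finite search spaces, and under Assumptions 1–3, an information bonus with exact planning learns a shared kernel at total cost $N^{O(1/\Lambda^2)}$ for priors with bounded density. This order of the exponent is optimal in the worst case over models, although particular models may be easier. We identified weights that attain the optimal exponent in the example, but did not show that other weights fail.

Open problems include bounds that are polynomial in $J$ and uniform in $\Lambda$, efficient rules with the same guarantee, and continuous search spaces, where a large lead need not make further queries exponentially cheap.

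## Appendix

### A. Smoothness and Information

**Lemma 2.** *Let $B$ be any event determined by the record, and let $V_\theta(\pi;B)=\mathbb E_\theta[f(\hat x,M)\mathbb 1_B]$. This function and its first two derivatives in $\theta$ are bounded by $CP_\theta(B)\log^{5/2}(e/P_\theta(B))$. Moreover, the log-likelihood ratio of $\theta$ and $\theta'$ for the record up to any time is at most $C|\theta-\theta'|(1+|y|^2)$ in absolute value.*

*Proof.* Fix the seed and sum over the finitely many query sequences. Each term integrates $\mu_\theta(y)\varphi_\theta(y)$ over a set that does not depend on $\theta$. Here $\mu_\theta$ is a posterior mean, which is linear in $y$, and $\varphi_\theta$ is a centered Gaussian density whose covariance has eigenvalues in $[\sigma^2,\sigma^2+T]$. This gives the claim on likelihood ratios.

The derivatives of order at most two of the integrand are bounded by $C(1+|y|^5)\varphi_\theta(y)$. Finally, $|y|$ is at most $\sqrt T\max_z|f(z)|$ plus the norm of the noise, so it is sub-Gaussian uniformly over policies. Truncating $|y|^2$ at $C\log(e/P_\theta(B))$ gives the bound. ∎

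In particular, if $\hat\theta$ is the mean of $\nu$, Taylor's theorem gives, for every policy,
$$|\mathbb E_\nu V_\theta(\pi)-V_{\hat\theta}(\pi)|\le C\,\mathrm{Var}(\nu).\tag{12}$$

Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. A *probe* draws $(z,z')$ uniformly from $\mathcal Z^2$ and makes both queries, at cost at most $2\lambda^{(M)}$.

**Lemma 3.** *Let $h$ be the record up to a stopping time, and let $\theta,\theta'$ be independent draws from $\nu$. Then*
$$I_\nu(\pi)\ge\tfrac1{16}\,\mathbb E_{\theta,\theta'}\,\mathbb E_{h\sim P_{\theta'}}\,d^2\big(P_\theta(\cdot|h),P_{\theta'}(\cdot|h)\big).$$
*If the policy makes a probe after $h$, then $d^2(P_\theta(\cdot|h),P_{\theta'}(\cdot|h))\ge|\theta-\theta'|^2/C$.*

*Proof.* Let $\bar P=\mathbb E_\nu P_\theta$. Since the Kullback–Leibler (KL) divergence dominates $d^2$, the triangle inequality gives
$$I_\nu(\pi)\ge\mathbb E\,d^2(P_\theta,\bar P)\ge\tfrac14\mathbb E\,d^2(P_\theta,P_{\theta'}).$$
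The law $P_{\theta'}(dh)P_\theta(\cdot|h)$ is within distance $d(P_\theta,P_{\theta'})$ of $P_\theta$, and hence within twice that distance of $P_{\theta'}$. This proves the first claim.

By (2),
$$K_\theta-K_{\theta'}=(I+K_\theta D)(\Sigma_\theta-\Sigma_{\theta'})(I+DK_{\theta'}).$$
So some entry $(z,z')$ of $\Sigma_\theta-\Sigma_{\theta'}$ has size at least $|\theta-\theta'|/C$. The probe selects this pair with probability $J^{-2}$. Its two observations are then Gaussian, with covariances $A$ and $A'$ whose eigenvalues lie in $[\sigma^2,\sigma^2+2]$. Whatever the means, the Hellinger affinity is at most
$$\det(AA')^{1/4}\det\big((A+A')/2\big)^{-1/2}.$$
By strong concavity of $\log\det$ on this set, this is at most $1-\|A-A'\|^2/C$. ∎

### B. Proof of Proposition 1

Work on $G$, at times $1\le t\le\tau$. Write $z_t$, $\mathbf a_t$, $b_t$ and $R_x(t)$ for the query, design, remaining budget and removable variance.

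*Step 1: Leads.* Let
$$\gamma_x=\frac{K_\theta((x^*,M),z_1)-K_\theta((x,M),z_1)}{1+\sigma^2}\in\Big[\frac g{1+\sigma^2},\,2\Big].$$
On $G$, each observation after the first moves each posterior mean by at most one. Hence $|\Gamma_x-\gamma_xu|\le C$, and $|y|\le Cu$ up to time $\tau$. In particular, $x^*$ leads when $u$ is large. Since $R_x\le4$,
$$\rho_t:=\max_x\frac{R_x(t)}{\gamma_x^2}\le\frac{4(1+\sigma^2)^2}{g^2}.\tag{13}$$
Our goal is $\rho_\tau\le A_0/\Lambda^2$, with $A_0$ independent of $\Lambda$.

*Step 2: The optimal policy obeys a deterministic constraint.* Set $\eta=(\lambda^{(1)}/\Lambda)^2$. We claim that, for large $u$ and $1\le t<\tau$,
$$\max_xR_x^{z_{t+1}}(t)/\gamma_x^2\ge\rho_t-\eta.$$
If not, then $\rho_t>\eta$. By Lemma 1 and (3), the optimal gain is at least $\exp(-u^2/(2\rho_t)-Cu)$. Any continuation starting with $z_{t+1}$ gains at most $C\exp(-(u-C)^2/(2(\rho_t-\eta)))$. By (13), the difference $1/(\rho_t-\eta)-1/\rho_t$ is bounded away from zero. For $u$ above a threshold independent of $\theta$, this contradicts the optimality of $z_{t+1}$.

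Since $R_x^{z_{t+1}}(t)=v_x(\mathbf a_t)-v_x(\mathbf a_{t+1})+R_x(t+1)$, we obtain
$$\rho_{t+1}\ge\rho_t-\eta-\max_x\frac{v_x(\mathbf a_t)-v_x(\mathbf a_{t+1})}{\gamma_x^2}.\tag{14}$$

*Step 3: A covariance bound.* Let $\omega$ be a value $f(z')$ or a contrast. For any design with $a_z\ge1$,
$$|\mathrm{Cov}(\omega,f(z)\,|\,\mathbf a)|\le\frac{2\sigma^2}{s\,a_z}.\tag{15}$$
To see this, let $S$ be the support of $\mathbf a$. Let $K_S$ be the prior covariance of $(f(z))_{z\in S}$, let $k_S$ hold the prior covariances of these variables with $\omega$, and let $E=\mathrm{diag}(\sigma^2/a_z)_{z\in S}$. The covariance in (15) equals $\sigma^2w_z/a_z$, where $w=(K_S+E)^{-1}k_S$.

We use a classical property of least squares [16]. Expand the determinants in Cramer's rule in the diagonal entries of $E$. This writes $w$ as an average of the zero-padded vectors $K_{S'}^{-1}k_{S'}$, $S'\subset S$, with weights proportional to $\det(K_{S'})\prod_{z\in S\setminus S'}E_{zz}$. Singular $K_{S'}$ contribute nothing, because $k_{S'}$ lies in the range of $K_{S'}$. Finally,
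$$s^2|K_{S'}^{-1}k_{S'}|^2\le k_{S'}^{\sf T}K_{S'}^{-1}k_{S'}\le\mathrm{Var}(\omega)\le4,$$
which gives (15).

*Step 4: A gap in the query counts.* In Steps 4 and 5, constants denoted by $A$ depend only on $J,s,g,\sigma$ and the costs. Let $L$ be a large constant, chosen in terms of these. By (13), it suffices to treat large $\Lambda$, for which $\tau\ge\Lambda/(2\lambda^{(M)})$.

One of the $J+1$ intervals $[L^{-j-1}\tau/J,\ L^{-j}\tau/J)$, $0\le j\le J$, contains none of the $J$ counts in $\mathbf a_\tau$. Let $\kappa$ be its right endpoint. Then $\tau/(JL^J)\le\kappa\le\tau$. So $\eta\le\kappa^{-2}$, and $\kappa\ge L$ for large $\Lambda$.

Call $z$ *heavy* if its count in $\mathbf a_\tau$ is at least $\kappa$, and *light* otherwise. The number $k$ of light queries among the first $\tau$ is at most $J\kappa/L$. Let $\mathcal H$ be the linear span of the variables $f(z)$ with $z$ heavy.

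Let $\ell=\lceil\lambda^{(M)}/\lambda^{(1)}\rceil$. The last $\ell(k+1)+k$ steps up to $\tau$ contain $\ell$ consecutive heavy queries, say at steps $t+1,\dots,t'$ with $t'=t+\ell$. This window has length at most $A\kappa/L$, which is at most $\kappa/2$ for large $L$. Therefore $t\ge1$, every heavy count in $\mathbf a_t$ is at least $\kappa/2$, and $b_t\le A\kappa/L$. In every affordable extension of $\mathbf a_t$, the total light count is thus at most $A\kappa/L$.

Three facts hold for every such extension.

(i) *A heavy query reduces any $v_x$ by at most $A/\kappa^2$.* A query $z$ reduces $v_x$ by $\mathrm{Cov}(d_x,f(z))^2/(\mathrm{Var}f(z)+\sigma^2)$, with posterior moments. Apply (15).

(ii) *If $d_x\in\mathcal H$, any query reduces $v_x$ by at most $A/\kappa^2$.* Expand $d_x$ in a basis of heavy variables. By Assumption 3, the coefficient vector has norm at most $2/s$. Apply (15) to each term, with $\omega$ the queried value.

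(iii) *If $d_x\notin\mathcal H$, some top-fidelity query reduces $v_x$ by at least $L^2/(A\kappa^2)$.* Write $f(z)$ as the inner product of a unit vector with a standard Gaussian vector, and reveal all heavy values exactly. By Assumption 3, the residual variance of $d_x$ is at least $s^2$. The light queries increase the precision matrix of the Gaussian vector by a factor of at most $1+A\kappa/L$. Hence $v_x\ge L/(A\kappa)$. Since
$$\mathrm{Cov}(d_x,f(x,M))-\mathrm{Cov}(d_x,f(x^*,M))=v_x,$$
one of these two queries reduces $v_x$ by at least $v_x^2/(4(1+\sigma^2))$.

*Step 5: All contrasts lie in $\mathcal H$.* By (14) and (i),
$$\rho_{t'}\ge\rho_t-A/\kappa^2.\tag{16}$$
Let $x$ attain $\rho_{t'}$, and let $\mathbf a'$ be a design attaining $R_x(t')$.

Suppose that $d_x\notin\mathcal H$. Since $b_t-b_{t'}\ge\lambda^{(M)}$, at time $t$ one can afford $\mathbf a'$ followed by the query in (iii). By (i), we have $v_x(\mathbf a_t+\mathbf a')\le v_x(\mathbf a_{t'}+\mathbf a')+A/\kappa^2$. Also $v_x(\mathbf a_t)\ge v_x(\mathbf a_{t'})$. Thus
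$$R_x(t)\ge R_x(t')+(L^2/A-A)/\kappa^2,$$
which contradicts (16) for large $L$.

So $d_x\in\mathcal H$, and (ii) gives $\rho_{t'}\le Ab_{t'}/\kappa^2$. Suppose that some other contrast is outside $\mathcal H$. Applying (iii) to it $\lfloor b_{t'}/\lambda^{(M)}\rfloor\ge b_{t'}/(2\lambda^{(M)})$ times gives $\rho_{t'}\ge L^2b_{t'}/(A\kappa^2)$. This is again a contradiction for large $L$.

Hence every contrast lies in $\mathcal H$. At most $3\ell$ queries are affordable at time $\tau$, so (ii) gives
$$\rho_\tau\le A/\kappa^2\le AJ^2L^{2J}/\tau^2\le A_0/\Lambda^2.$$

*Step 6: Conclusion.* Let $\bar\rho$ be the smaller of $A_0/\Lambda^2$ and the bound in (13). By Lemma 1 and (3), the optimal gain at time $\tau$ is at most $C\exp(-(u-C)^2/(2\bar\rho))$. On the other hand, $q=\exp(-u^2/(2(1+\sigma^2))+O(u))$. For small $q$, the gain is therefore at most $q^c$ with $c=4(1+\sigma^2)/(5\bar\rho)$. This is (6), with $c_0=4(1+\sigma^2)/(5A_0)$. ∎

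### C. Proof of Proposition 2

Write $I_n=I_{\nu_n}(\pi_n)$, $v_n=\mathrm{Var}(\nu_n)$ and $S=\sum_nI_n$.

*Step 1: Consequences of optimality.* In (5), compare $\pi_n$ with a policy attaining $\Delta^\circ_{\nu_n}$. This gives $\Delta_{\nu_n}(\pi_n)\le\Delta^\circ_{\nu_n}+\beta I_n$. Next compare it with the policy in (9), and use $\Delta_{\nu_n}(\pi_n)\ge\Delta^\circ_{\nu_n}$. This gives $qv_n\le C(I_n+1/N)$. Hence
$$\mathcal R_N\le\beta\,\mathbb ES+\sum_n\mathbb E\Delta^\circ_{\nu_n},\qquad\sum_nv_n\le\frac Cq(1+S).\tag{17}$$

*Step 2: Total information.* We use the covering argument of [17]. Take a $1/N$-net of $\Theta$ with at most $CN^p$ points. By Lemma 2, the law of up to $N$ records under any $\theta$ has KL divergence at most $C$ from the law under the nearest net point. It therefore has divergence at most $\bar I=C\log N$ from the uniform mixture over the net.

So the information in these records is at most $\bar I$, for any prior. Consequently, the conditional mean of $\sum_{k\ge n}I_k$, given the first $n-1$ records, is at most $\bar I$. These records determine $I_1,\dots,I_n$. As in Garsia's energy inequality [18], use
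$$S^j\le j!\sum_{k_1\le\dots\le k_j}I_{k_1}\cdots I_{k_j}$$
and sum out the indices starting from the last. This gives $\mathbb ES^j\le j!\,\bar I^j$, and so
$$\mathbb ES\le\bar I,\qquad\mathbb E\,e^{S/(2\bar I)}\le2.\tag{18}$$

By Lemma 2, $V_\theta(\pi)$ is uniformly Lipschitz in $\theta$. Using the optimal policy for the posterior mean gives $\Delta^\circ_{\nu_n}\le C\sqrt{v_n}$. The bound for arbitrary priors follows from (17), (18) and the Cauchy–Schwarz inequality.

*Step 3: The plug-in loss is quadratic on average.* Now let the prior have a bounded density. We use an integrated form of the fact that convex functions are twice differentiable almost everywhere.

By Lemma 2, there is $C$ such that all functions $F_\pi(\theta)=V_\theta(\pi)+C|\theta|^2$ are convex on $\Theta$, with uniformly bounded gradients. Let $W$ be the supremum on $\mathbb R^p$ of all their tangent planes. Then $W$ is convex and Lipschitz, and equals $V^*+C|\theta|^2$ on $\Theta$.

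Let $\pi'$ be optimal for $\theta'$, and let $\mathcal T$ be the tangent plane of $F_{\pi'}$ at $\theta'$. Then $\Delta_\theta(\pi')\le W(\theta)-\mathcal T(\theta)$. The right side is convex, nonnegative and zero at $\theta'$. On the $\ell_1$ ball of radius $r$ around $\theta'$, it is at most the sum of its values at the vertices, which is
$$D_r(\theta')=\sum_{i=1}^p\big[W(\theta'+r\mathbf e_i)+W(\theta'-r\mathbf e_i)-2W(\theta')\big].$$
The Lipschitz property gives $D_r\le Cr$. Integrating the $i$-th term along direction $i$ leaves two boundary intervals of length $r$, with integrands of size at most $Cr$. Thus $\int_\Theta D_r\le Cr^2$.

Let $\Xi=\sum_rD_r/r^2$, where $r=2^j/N$, $j\ge0$, runs up to the first value exceeding the $\ell_1$ diameter of $\Theta$. Then
$$\Xi\le CN,\qquad\mathbb E\,\Xi(\theta)\le C\log N,\qquad\Delta_\theta(\pi')\le C\,\Xi(\theta')|\theta-\theta'|^2+C/N.\tag{19}$$

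*Step 4: Conclusion.* The set of $\theta'$ within distance $\sqrt{2v_n}$ of the mean of $\nu_n$ has $\nu_n$-probability at least $1/2$. For each such $\theta'$, (19) gives $\Delta^\circ_{\nu_n}\le C\Xi(\theta')v_n+C/N$. Averaging over this set gives
$$\Delta^\circ_{\nu_n}\le Cv_n\mathbb E_{\nu_n}\Xi+C/N.$$
Since $v_n$ is determined by the earlier records, (17) yields
$$\sum_n\mathbb E\Delta^\circ_{\nu_n}\le C+C\,\mathbb E\Big[\Xi(\theta)\sum_nv_n\Big]\le C+\frac Cq\,\mathbb E[\Xi(\theta)(1+S)].$$
By (18), $\mathbb E(S-4\bar I\log N)^+\le C\bar I/N^2$. Together with (19), this bounds the last expectation by $C\log^3N$. ∎

### D. Proof of Theorem 1

Set $q=(\beta/N)^{1/(1+c)}$. Since $\mathcal R_N\le CN$, we may assume that $N$ is large and that $q\le q_0$. Then $q\ge1/N$ and $u^2\le C\log N$. By Proposition 2, it suffices to prove (9). Fix $\nu$, with mean $\hat\theta$ and $v=\mathrm{Var}(\nu)$.

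*Diffuse $\nu$.* A policy that starts with a probe has $\Delta_\nu\le C_1$ and, by Lemma 3, $I_\nu\ge v/C_1$, for some constant $C_1$. If $v\ge2C_1^2/\beta$, then $\Delta_\nu-\beta I_\nu\le-\beta v/(2C_1)$, and (9) holds.

*Concentrated $\nu$.* Now let $v<2C_1^2/\beta$. Let $\pi^\circ$ be a deterministic policy attaining $\Delta^\circ_\nu$, with first query $(x^*,m)$. Define $\pi$ as follows.

- It makes the same first query and, outside $B$, follows $\pi^\circ$.
- On $B$, it switches to the optimal continuation for $\hat\theta$.
- If the event $G$, defined with $\hat\theta$, holds at time $\tau$, it instead makes a probe and recommends $x^*$.

Let
$$\Phi(\theta)=V_\theta(\pi)-V_\theta(\pi^\circ)=V_\theta(\pi;B)-V_\theta(\pi^\circ;B).$$
Under $\hat\theta$, the switch cannot lose value, and by Proposition 1 the probe loses at most $q\cdot q^c$. So $\Phi(\hat\theta)\ge-\beta/N$. Since $P_\theta(B)=q$ for all $\theta$, Lemma 2 bounds the Hessian of $\Phi$ by $Cq\log^{5/2}N$. Taylor's theorem gives
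$$\Delta_\nu(\pi)\le\Delta^\circ_\nu+\beta/N+Cqv\log^{5/2}N.\tag{20}$$

With $\nu$-probability at least $1/2$, we have $|\theta'-\hat\theta|\le\sqrt{2v}\le C\log^{-3/2}N$. On $G$, we have $|y|^2\le C\log N$ up to time $\tau$. For such $\theta'$, Lemma 2 therefore gives $P_{\theta'}(G)\ge P_{\hat\theta}(G)/C\ge q/C$. Since $\mathbb E_\nu|\theta-\theta'|^2\ge v$ for every $\theta'$, Lemma 3 gives
$$I_\nu(\pi)\ge qv/C.$$
As $\beta\ge\log^3N$, the last term of (20) is at most half of $\beta I_\nu(\pi)$ for large $N$. This proves (9). ∎

### E. Proofs of Theorems 2 and 3

*Step 1: Known parameter.* The $j$-th query of simulator $i$ reduces the variance of $F=\langle e_\theta,\xi\rangle$ by $e_{\theta,i}^2/(j(j+1))$. Taking these increments in decreasing order attains $Q_\theta(b)$ for every $b$. For $b\ge3$, every maximizing design uses both simulators, because each first increment is at least $1/8$ and each third increment is at most $1/16$.

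Since $e_\theta e_\theta^{\sf T}\preceq I$, a top-fidelity query is dominated by one query of each simulator, which costs one unit less. Write
$$Q=Q_\theta(\Lambda),\qquad Q^1=Q_\theta(\Lambda-1),\qquad Q^-=Q_\theta(\Lambda-3).$$
Then any affordable design removes variance at most $Q$, and at most $Q^1<Q$ if it contains a top-fidelity query. By padding, $V^*(\theta)=\sqrt{2Q/\pi}$.

The number of increments exceeding $r^2$ is $(\cos\theta+\sin\theta)/r+O(1)$. It follows that, uniformly in $\theta$,
$$c(\theta)=(1+o(1))\frac{\Lambda^2}{3(1+\sin2\theta)}.$$
So $c_*$ and $c(\pi/4)$ both equal $(1+o(1))\Lambda^2/6$.

For $\Lambda=6$, by symmetry take $\omega=\cos^2\theta\in[1/2,3/4]$. Then $Q^-=1/2+\omega/6$ and $Q-Q^-=\max\{1/4-\omega/6,\ 1/6-\omega/30\}$. The ratio increases with $\omega$, so $c_*=7/2$.

*Step 2: Upper bounds.* Fix $c<c_*$, a small $q$, and $\nu$ with mean $\hat\theta$. Evaluate $Q$ and $Q^-$ at $\hat\theta$. Make the first $\Lambda-3$ queries of the greedy design for $\hat\theta$. Let $\hat\xi$ be the posterior mean of $\xi$, and let $\mu=\langle e_{\hat\theta},\hat\xi\rangle\sim\mathcal N(0,Q^-)$. The law of $\hat\xi$ does not depend on $\theta$.

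Choose $u$ with $\Pr(|\mu|\ge u)=q$. If $|\mu|\ge u$, make a top-fidelity query and recommend the sign of $\mu$. Otherwise, finish the optimal policy for $\hat\theta$. Since $e^{-u^2/(2Q^-)}\le Cq\sqrt{\log(e/q)}$ and $c(\hat\theta)\ge c_*>c$,
$$\Delta_{\hat\theta}(\pi)\le2q\,\psi(u,Q-Q^-)\le2q\big(e^{-u^2/(2Q^-)}\big)^{c(\hat\theta)}\le Cq^{1+c}.$$
By (12), $\Delta_\nu(\pi)\le\Delta^\circ_\nu+Cq^{1+c}+C\,\mathrm{Var}(\nu)$.

Up to a known sign, the top-fidelity observation has conditional mean $\langle e_\theta,\hat\xi\rangle$, and its variance lies in $[1,2]$. The covariance of $\hat\xi$ lies between $I/2$ and $I$. The vector $e_\theta-e_{\theta'}$ makes an angle between $\pi/3$ and $2\pi/3$ with $e_{\hat\theta}$. So, given $\mu$, the variable $\langle e_\theta-e_{\theta'},\hat\xi\rangle$ is Gaussian with variance at least $|\theta-\theta'|^2/C$. It exceeds $|\theta-\theta'|$ in absolute value with conditional probability at least $1/C$. The first part of Lemma 3 then gives $I_\nu(\pi)\ge q\,\mathrm{Var}(\nu)/C$.

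Thus (9) holds whenever $q^{1+c}\le C\beta/N$ and $\beta q\ge C_2$, for a suitable constant $C_2$. Take $q=C_2/\beta$ for Theorem 2(a), and $q=N^{-1/(3+2c)}$ for the upper bound in Theorem 2(c). Proposition 2 gives both claims.

*Step 3: The price of a top-fidelity query.* For a policy $\pi$, let $E$ be the event that it makes such a query. Its probability does not depend on $\theta$. We claim that, for every $\epsilon>0$ and uniformly in $\theta$,
$$\Delta_\theta(\pi)\ge P(E)^{1+(1+\epsilon)c(\theta)}/C_\epsilon.\tag{21}$$

Stop just before the first top-fidelity query, or when the cost reaches $\Lambda-3$, or when the policy ends, whichever comes first. At this time $E$ is determined, and the variance removed so far is at most $Q^-$. Pad the posterior mean of $F$ to obtain $w\sim\mathcal N(0,Q^-)$.

By Step 1 and padding, the conditional value of $\pi$ is at most the conditional mean of $|w+\sqrt{Q-Q^-}\zeta|$. On $E$, the same bound holds with $Q^1$ in place of $Q$. Also, $\mathbb E|w+\sqrt{Q-Q^-}\zeta|=V^*(\theta)$. Let $\varphi_r$ be the $\mathcal N(0,r)$ density. For fixed $w$, the derivative of $\mathbb E|w+\sqrt r\zeta|$ in $r$ is $\varphi_r(w)$. Hence
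$$\Delta_\theta(\pi)\ge\mathbb E\Big[\mathbb 1_E\int_{Q^1-Q^-}^{Q-Q^-}\varphi_r(w)\,dr\Big]\ge\frac1{C_\epsilon}\,\mathbb E\Big[\mathbb 1_E\exp\Big(-\frac{(1+\epsilon)w^2}{2(Q-Q^-)}\Big)\Big].$$
The event $w^2>2Q^-\log(2/P(E))$ has probability at most $P(E)/2$. Removing it from $E$ gives (21).

*Step 4: No policy suits two parameters.* Let $\theta_\pm=\theta\pm\delta\in\Theta$. Note that $e_{\theta_+}+e_{\theta_-}=2\cos\delta\,e_\theta$. Now $V_\theta(\pi;E^c)$ is a linear function of $e_\theta$, because the record has the same law on $E^c$ for all $\theta$. Lemma 2 bounds $V_\theta(\pi;E)$ and its second derivative by $C\sqrt{P(E)}$. Therefore
$$V_{\theta_+}(\pi)+V_{\theta_-}(\pi)\le2\cos\delta\,V^*(\theta)+C\delta^2\sqrt{P(E)}.\tag{22}$$

Let $(a_1,a_2)$ be an optimal design for $\theta$, and set $\|e\|_{\mathbf a}^2=(2/\pi)\sum_ie_i^2a_i/(a_i+1)$. Since $a_i\ge1$, this is a Euclidean norm uniformly equivalent to the standard one. It satisfies $V^*(\theta_\pm)\ge\|e_{\theta_\pm}\|_{\mathbf a}$ and $V^*(\theta)=\|e_\theta\|_{\mathbf a}$. The strict triangle inequality for two vectors at an angle of order $\delta$ gives
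$$V^*(\theta_+)+V^*(\theta_-)-2\cos\delta\,V^*(\theta)\ge\delta^2/C.\tag{23}$$
If $P(E)$ is below a small constant, combine (22) and (23). Otherwise, use (21). In both cases,
$$\Delta_{\theta_+}(\pi)+\Delta_{\theta_-}(\pi)\ge\delta^2/C\quad\text{for every }\pi.\tag{24}$$

For $\Lambda=2j+1$ and $\theta=\pi/4$, both designs $(j+1,j)$ and $(j,j+1)$ are optimal. Their values have nonzero derivatives of opposite signs. So the right sides of (23) and (24) improve to $\delta/C$ for small $\delta$.

*Step 5: Lower bounds.* Fix a strategy, and let $\mathcal R_N(\theta)$ be its excess regret given $\theta$. Let $E_n$ be the event $E$ in task $n$, and let $\bar q=N^{-1}\sum_nP_{\theta_+}(E_n)$. If $c\ge(1+\epsilon)c(\theta_+)$, then (21) and Jensen's inequality give
$$\mathcal R_N(\theta_+)\ge N\bar q^{\,1+c}/C.\tag{25}$$

Include each task's vector $\xi^{(n)}$ in the data, which can only increase the KL divergence between $\theta_+$ and $\theta_-$. Only top-fidelity observations then contribute, each at most $2\delta^2|\xi^{(n)}|^2$. Truncating $|\xi^{(n)}|^2$ at $4\log N$ gives
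$$\mathrm{KL}\le\Lambda\delta^2\sum_n\mathbb E_{\theta_+}\big[|\xi^{(n)}|^2\mathbb 1_{E_n}\big]\le C\delta^2(N\bar q\log N+1).\tag{26}$$

For $q\ge1/N$, set $\delta^2=1/(C_3Nq\log N)$, with $C_3$ large. If $\bar q\ge q$, use (25). If $\bar q<q$, Pinsker's inequality bounds the total variation distance between the two laws of all records by $1/2$. Then (24) contributes at least $\delta^2/C$ in each task. Hence
$$\mathcal R_N(\theta_+)+\mathcal R_N(\theta_-)\ge\frac1C\min\Big\{Nq^{1+c},\ \frac1{q\log N}\Big\}.\tag{27}$$

For Theorem 2(b), take $q=N^{-1/(2+c)}$. Since $c(\cdot)$ is continuous, there are $\epsilon>0$ and a fixed interval of $\theta$ on which (27) holds for all large $N$. Integrate over this interval.

For Theorem 2(c), take $\theta=\pi/4$, the uniform prior on $\{\theta_+,\theta_-\}$, and $q=N^{-1/(3+2c)}$. By the improved form of (24), the second term in (27) becomes $\sqrt{N/(q\log N)}$, which gives the claim.

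For a scheduled strategy, condition on the earlier records and on the randomness used for the decision. Then $P(E)\in\{0,1\}$, so (25) holds with $c=0$. Also $E_n$ is independent of $\xi^{(n)}$, so (26) holds without the logarithm. The choices $q=N^{-1/2}$ and $q=N^{-1/3}$ give the first two claims of Theorem 3.

Finally, by (21), a policy that is optimal for some parameter has $P(E)=0$. A strategy using only such policies has $\mathrm{KL}=0$ for every $\delta$. Then (24) with a constant $\delta$ gives $\mathcal R_N\ge N/C$. ∎
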